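# The Asymptotic Regret of UCB with Sleeping Experts and Feedback Graphs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study AUER-N, the confidence-bound algorithm of Cortes et al. (2019) for sleeping experts with feedback graphs. Its guarantee involves selection-to-observation ratios that depend on the algorithm's own run. We ask what its regret actually is in the long run. We first show that, for directed graphs, the coefficient of $\log T$ lies between $5/\Delta$ and $20\alpha/\Delta$, where $\Delta$ is a gap and $\alpha$ an independence number. Our main result is that, up to a constant factor, nothing sharper can be computed. For every large $K$, we construct one graph on $K$ experts, with fixed loss distributions, in which only two experts ever sleep. Depending on their awake probabilities, the coefficient can be bounded by an absolute constant or be linear in $K$, and telling these cases apart is undecidable. In the second case, the regret divided by $\log T$ does not converge.

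## 1. Introduction

In the stochastic multi-armed bandit problem, the long-run behavior of the Upper Confidence Bound (UCB) algorithm (Auer et al., 2002) is known precisely. An arm with gap $\Delta_j$ is selected about $c\log T/\Delta_j^2$ times, for an explicit constant $c$, so the regret divided by $\log T$ has a closed-form limit (Kalvit & Zeevi, 2021; Fan & Glynn, 2022; Han et al., 2024).

With a feedback graph (Mannor & Shamir, 2011), selecting an expert also reveals the losses of its out-neighbors. Caron et al. (2012) introduced the corresponding algorithm UCB-N and bounded its regret using clique coverings. For undirected graphs, Lykouris et al. (2020) replaced cliques by independent sets at the price of a factor $\log T$, which Mehta (2023) reduced to the logarithm of the independence number. The lower bound of Buccapatnam et al. (2014), which applies to all consistent algorithms, is a linear program. None of these results identifies the regret of UCB-N itself.

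With sleeping experts (Kleinberg et al., 2008), only some experts are available at each round. Cortes et al. (2019) combined the two frameworks. Their bound for AUER-N has leading term

$$\sum_{j=2}^K\frac{40\log T}{\mu_j-\mu_{j-1}}\;\mathbb E\Big[\max_{t\le T}\frac{T_j(t)}{Q_j(t)}\Big],$$

where $\mu_j$ is the $j$-th smallest expected loss, $T_j$ counts selections and $Q_j$ counts observations. The ratios $T_j/Q_j$ carry all the dependence on the graph and on the awake sets. This raises a natural question: *can their long-run behavior, and hence the coefficient of $\log T$ in the regret, be determined from the instance?*

We show that it cannot. The coefficient can be computed within a factor $4\alpha$, and no procedure can improve this factor by more than a constant. The reason is that the counts of AUER-N can run a universal computer, whose input is supplied by the awake probabilities of two experts.

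The closest earlier work is that of Gamarnik & Katz (2010), who proved that stability of the Skorokhod reflection problem is undecidable. From them we take the idea of simulating a counter machine by a reflected system driven by a cyclic clock. Their system is noise-free, has signed coefficients and a prescribed initial state, and grows with the machine. Ours must tolerate sampling noise forever, use only the edges of one fixed graph, and start from no observations. Our clock is an outward spiral of the kind found by Shapley (1964) and Bernard & El Kharroubi (1991). Computing with clipped linear maps goes back to Siegelmann & Sontag (1995). Andrade et al. (2022) proved Turing completeness for another learning process, continuous-time replicator dynamics.

Section 2 fixes notation. Section 3 gives the computable bounds, and Section 4 presents the undecidability result and its construction. The proofs are in the appendices.

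## 2. Preliminaries

There are $K$ experts and $p$ awake sets $\mathtt A_1,\dots,\mathtt A_p$, which cover $[K]$ and have positive probabilities. Each $\mathtt A_k$ carries a directed graph with self-loops and out-neighborhoods $N_{k,i}\subseteq\mathtt A_k$. The awake sets $A^t$ are i.i.d. The loss vectors are i.i.d. in $[0,1]^K$, have means $\mu_j$, and are independent of the awake sets. We assume that each $\mathtt A_k$ has a unique best expert $\sigma(\mathtt A_k)$.

AUER-N starts from $Q_j(0)=1$ and arbitrary estimates $\widehat\mu_j(0)\in[0,1]$. When $A^t=\mathtt A_k$, it selects an expert $I_t\in \mathtt A_k$ minimizing the index

$$\widehat\mu_j(t-1)-S_j(t),\qquad S_j(t)=\sqrt{5\log t/Q_j(t-1)}.$$

Ties are broken by any rule, before the losses are drawn. For each $j\in N_{k,I_t}$, it then observes the loss of $j$ and increments $Q_j$. The estimate $\widehat\mu_j$ is the average of the initial value and the observed losses.

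Let $T_j(t)$ be the number of selections of $j$ up to round $t$. We write

$$R_T=\sum_{t\le T}\big(\mu_{I_t}-\mu_{\sigma(A^t)}\big),\qquad r_T=\mathbb E[R_T],$$

so that $r_T$ is the sleeping regret. Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits of $r_T/\log T$.

## 3. Computable bounds

Call $j$ *free* if $j\in N_{k,\sigma(\mathtt A_k)}$ for some $k$, so that optimal play observes it. Let $J$ be the set of the other experts, assumed nonempty, and define

$$\Delta_j=\min_{k:\,j\in\mathtt A_k}\big(\mu_j-\mu_{\sigma(\mathtt A_k)}\big),\qquad \Delta=\min_{j\in J}\Delta_j>0 .$$

Write $i\to j$ if $j\in N_{k,i}$ whenever $i\in\mathtt A_k$. Let $\alpha$ be the independence number of the graph $\to$, ignoring directions and loops. When no expert sleeps, this is the usual independence number.

**Theorem 1** *On every instance,* AUER-N *satisfies*

$$\frac5\Delta\le\underline\rho\le\overline\rho\le\frac{20\,\alpha}{\Delta}.$$

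The upper bound is asymptotic, but it holds for directed graphs and has no additional logarithmic factor. Thus $20\alpha/\Delta$ always approximates $\overline\rho$ within a factor $4\alpha$.

## 4. Undecidability

### 4.1. Main result

Our instances have three kinds of experts:

- one *default*, with constant loss $1/4$;
- two *keys*, with constant loss $0$;
- $K-3$ *coins*, with independent Bernoulli$(1/2)$ losses.

The default and the coins are always awake. Key $i$ is awake with probability $q_i$, and the two keys are never awake together. Feedback is given by one directed graph, restricted to the awake experts.

**Theorem 2** *There are absolute constants $c_0,C_0>0$ and $K_0>2C_0/c_0$, and an undecidable set $\mathcal H$ of positive integers, with the following property. For every $K\ge K_0$, there are a graph $G_K$ on $K$ experts and a computable map from positive integers $\nu$ to rational probabilities $(q_1,q_2)$ such that, for every tie-breaking rule and all initial estimates:*

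1. *if $\nu\notin\mathcal H$, then $\overline\rho\le C_0$;*
2. *if $\nu\in\mathcal H$, then $\underline\rho\ge c_0K$ and $\overline\rho\ge2\underline\rho$.*

The graph, the losses and the list of awake sets do not depend on $\nu$. Since $\Delta=1/4$ and $\alpha\le K$, the two cases lie at the two ends of the range in Theorem 1, up to constants.

**Corollary 1** *Let $c=c_0/(2C_0)$. No computable function $F$ of the instance always satisfies $\overline\rho\le F\le c\,\alpha\,\overline\rho$. The same holds for $\underline\rho$.*

Indeed, such an $F$ would be at most $c_0K/2$ in the first case and at least $c_0K$ in the second, and would decide $\mathcal H$. The best computable approximation factor is therefore $\Theta(\alpha)$.

### 4.2. From AUER-N to networks

A coin is selected roughly when its observation count falls below $80\log t$. Its own selections thus make up the difference between this target and its side observations. The following definition captures this behavior.

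A *network* is a finite set $V$ of nodes. Each node $j$ has one or two linear forms $f_{j,g}$ on $\mathbb R^V$, with nonnegative integer coefficients, that do not involve $x_j$. Put $f_j=\min_g f_{j,g}$. One node $y$, the *output*, has a single form and appears in no form. A state $x\ge0$ is *admissible* if $x_j+f_j(x)\ge1$ for all $j$.

An *$\eta$-run from $x^0$* is a nondecreasing, right-continuous step function $x:[1,\infty)\to\mathbb R^V$ with $x(1)=x^0$ that has the following property. With

$$z_j(s)=x_j(s)+f_j(x(s))-s,\qquad e(s)=\eta s^{2/3},$$

every node satisfies

$$z_j(s)\ge-e(s)\ \text{ for all }s,\qquad z_j(s)\le e(s)\ \text{ whenever }x_j\text{ jumps at }s. \tag{1}$$

**Lemma 1** *Fix a network and two admissible rational states $x^{(1)},x^{(2)}$. There is $K_1$ such that, for every $K>K_1$, there is a graph $G_K$ with $K-K_1$ designated non-free "output coins" and the following property. Given rational $\lambda\in(0,1)$ and $\eta>0$, one can compute an integer $N$ and rational $q_1,q_2>0$ such that, with probability at least $1-1/K$, every output coin $g$ satisfies*

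$$T_g(t)=N\,x_y\big(80\log t/N\big)+O(1)\qquad(t\to\infty)$$

*for some $\eta$-run $x$ from $\lambda x^{(1)}+(1-\lambda)x^{(2)}$.*

The keys supply the initial state. Each key observes a group of coins, which AUER-N must explore until that key starts to appear. The observations produced by this group then remain as a permanent offset proportional to $\log(1/q_i)$.

### 4.3. A clock and registers

From now on, $O(\cdot)$ hides computable constants that depend only on the network, and $\eta$ is small in terms of these constants.

Let $\Lambda\ge3^8$ be an integer. The *clock* consists of nodes $o_0,o_1,o_2$, indexed modulo 3, with forms

$$f_{o_k}(x)=(\Lambda+1)x_{o_{k+1}}.$$

For $n=-3,-2,-1$, node $o_n$ starts at $P_n=\Lambda^{n+3}/(1+\Lambda+\Lambda^2)$. These values sum to one. The initial values of $x_{o_k}+f_{o_k}(x)$ for $k=0,1,2$ are $1,\Lambda,1$. Put $\varepsilon_n=\eta\Lambda^{3n/4}$.

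**Lemma 2** *Every $\eta$-run splits into phases $[s_n,s_{n+1}]$, $n\ge0$, with $s_0=1$. During phase $n$, the clock nodes other than $o_n$ increase by $O(\varepsilon_n)$. Moreover, $P_n=x_{o_n}(s_{n+1})$ and $s_n$ satisfy*

$$P_n=\Lambda P_{n-1}+O(\varepsilon_n),\qquad P_n=\Lambda^{n+1}P_{-1}(1+O(\eta)),\qquad s_n=\Lambda^n(1+O(\eta)).$$

The remaining nodes are the output and the *registers*. They are divided into three banks, also indexed modulo 3. A node $j$ of bank $k$ is specified by one or two rational affine functions

$$\psi_{j,g}(v)=w_0+\sum_i w_iv_i .$$

Here $i$ ranges over the registers of the other two banks, $w_i\ge0$, and $w_0$ has either sign. Put $\psi_j=\min_g\psi_{j,g}$, and define $d(i)\in\{1,2\}$ by requiring $i$ to lie in bank $k-d(i)$. A register has the forms $f_{j,g}=f_{o_k}+\varphi_{j,g}$, where

$$\varphi_{j,g}(x)=\sum_i w_i\Lambda^{d(i)}x_i+\Lambda\Big(1-\delta-\delta\sum_iw_i+\kappa w_0\Big)x_{o_{k-1}}. \tag{2}$$

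The output has the same form, with $1-\delta$ replaced by $1$. Put $\varphi_j=\min_g\varphi_{j,g}$.

The parameters are chosen as follows. Given an integer $B\ge1$, take a rational $\delta\in(0,1/2)$ and $\kappa=\delta/(2B)$, small enough that the parentheses in (2) are nonnegative. Then take $\Lambda$ such that all coefficients are integers and $\Lambda^3\ge8/\kappa$.

At the end of phase $n$, each register $j$ of bank $n$ acquires the *value* $v_j$ defined by

$$x_j(s_{n+1})=P_n(\delta+\kappa v_j).$$

The case $n=-1$ defines the initial values of bank 2.

**Lemma 3** *Suppose that initially $x_j\le x_{o_k}\le x_j+\varphi_j(x)$ for every node $j$ of every bank $k$. During phase $n$, the nodes of banks other than bank $n$ increase by $O(\varepsilon_n)$. Let $j$ be in bank $n$, and suppose that the latest values $v$ of the registers it reads are defined and lie in $[-B,B]$. Then $x_j(s_n)\le\kappa P_n/4$, and:*

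1. *if $j$ is a register and $|\psi_j(v)|\le B$, its new value is $-\psi_j(v)+O(\eta\Lambda^{-n/4})$;*
2. *if $j=y$, then $x_y(s_{n+1})=\max\{x_y(s_n),-\kappa P_n\psi_y(v)\}+O(\varepsilon_n)$.*

The absolute errors grow with time, but the errors in the values decay geometrically. This is what allows an infinite computation to survive the noise.

### 4.4. Counter machines

A two-counter machine has finitely many instructions. An *increment* adds one to a counter and moves to a given instruction. A *test* takes one branch if its counter is zero, and otherwise decrements the counter and takes another branch. The halting instruction $*$ moves to itself. By Minsky (1967, Chapter 14), there is a machine for which

$$\mathcal H=\{\nu\ge1:\text{it reaches }*\text{ from instruction 1 with counters }(\nu,0)\}$$

is undecidable. We fix this machine.

Configurations are encoded by vectors $\xi=(u,(b_i)_i,c_1,c_2,H)$. The coordinate $u$ is a unit, $b_i/u$ indicates the current instruction, $c_k/u$ is counter $k$, and $H$ signals halting. Let $\mathrm{clip}_u(w)=\min(w,u)-\min(w,0)$, and set

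$$a_i=\mathrm{clip}_u(3b_i-u),\qquad a_i^0=\mathrm{clip}_u(3b_i-3c_k-u)\ \text{ if $i$ tests counter }k.$$

The transition out of an increment or halting instruction $i$ has weight $a_i$. The zero branch of a test has weight $a_i^0$, and its other branch has weight $a_i-a_i^0$. Define $\Psi(\xi)$ by

$$\begin{aligned}
u&\mapsto u/2,\qquad H\mapsto\mathrm{clip}_1(2H+2a_*-u),\\
b_i&\mapsto\tfrac12(\text{total weight of transitions into }i),\\
c_k&\mapsto\tfrac12(c_k+\text{weight incrementing }k-\text{weight decrementing }k).
\end{aligned}$$

For the input $\nu$, put $\lambda=1/(\nu+1)$. Let $\xi^0$ have $u=b_1=\lambda$, $c_1=1-\lambda$, and all other coordinates zero.

**Lemma 4** *Let $\xi^0,\xi^1,\dots$ be a finite or infinite sequence with $\|\xi^{m+1}-\Psi(\xi^m)\|_\infty\le10^{-3}\lambda^28^{-m}$. Then $\|\xi^m\|_\infty\le2$ throughout. For an infinite sequence, $H^m<1/2$ for all $m$ if $\nu\notin\mathcal H$, and $H^m\to1$ if $\nu\in\mathcal H$.*

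To prove Theorem 2, we let the three banks iterate $\Psi$ and let the output read $H$. Almost all experts are output coins, so they determine the order of the regret.

## 5. Conclusion

The asymptotic regret of AUER-N can be computed within a factor $\Theta(\alpha)$ and no better, even when the graph and the losses are fixed. In particular, no computable expression can replace the run-dependent ratios of Cortes et al. (2019) and be tight up to a constant on all instances.

The result concerns limits. The constant $K_0$ is very large, and $m$ machine steps take a horizon doubly exponential in $m$. Our graphs have directed cycles and our coins share a common mean. Whether undecidability persists under random perturbations of the means remains open.

## A. Computable bounds

*Proof.* [Theorem 1] Call round $t$ a *mistake* if $I_t\ne\sigma(A^t)$, and let $\gamma>0$ be the smallest cost of a mistake. Whether $j$ is observed is decided independently of the current losses, so its successive observations are i.i.d.

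Let $t\ge5$ and write $Q_j=Q_j(t-1)$. By Hoeffding's inequality and a union bound, except with probability $2Kt^{-3}$, every $j$ satisfies

$$|\widehat\mu_j(t-1)-\mu_j|\le\big(\sqrt{2Q_j\log t}+1\big)/Q_j\le S_j(t).$$

A mistake on $j$ then requires $Q_j\le20\log t/\gamma^2$. Hence there are at most $20K\log T/\gamma^2+Z$ mistakes up to round $T$, where $Z$ does not depend on $T$ and $\mathbb E Z<\infty$. In particular, $R_T/\log T$ is dominated by an integrable variable. Fatou's lemma therefore applies to both its lower and upper limits, along any deterministic sequence. The rest of the argument holds almost surely.

**Counts.** Each awake set occurs with positive frequency, so a free expert is observed linearly often and its index tends to its mean. Best experts are free. Hence only finitely many mistakes are made on free experts.

Fix $j\in J$, put $d_j=5/\Delta_j^2$, and let $\mathtt A_k$ attain $\Delta_j$. For large $t$, some round $t'\in(t/2,t]$ has awake set $\mathtt A_k$ and is not a mistake. At that round, the index of $j$ is at least $\mu_j-\Delta_j-o(1)$. Thus $S_j(t')$ is bounded, so $Q_j\to\infty$ and $\widehat\mu_j\to\mu_j$. It follows that $S_j(t')\le\Delta_j+o(1)$, and hence $S_j(t)\le\Delta_j+o(1)$.

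Conversely, $I_t=j$ implies $S_j(t)\ge\mu_j-\mu_{\sigma(A^t)}-o(1)$. Every late selection of $j$ therefore costs exactly $\Delta_j$, and

$$Q_j(t)\ge(d_j-o(1))\log t,\qquad I_t=j\ \Rightarrow\ Q_j(t)\le(d_j+o(1))\log t, \tag{3}$$

$$R_T=\sum_{j\in J}\Delta_jT_j(T)+O(1). \tag{4}$$

**Lower bound.** Take $j\in J$ with $\Delta_j=\Delta$. It is observed only at mistakes, so $Q_j(T)\le\sum_{i\in J}T_i(T)+O(1)$. By (3) and (4), $R_T\ge(5/\Delta-o(1))\log T$.

**Upper bound.** We use a fluid limit, as is standard in queueing theory. Choose horizons $t_n$ along which $R_T/\log T$ tends to its upper limit. For $j\in J$ and $s\in[0,1]$, set

$$X^n_j(s)=T_j(\lfloor t_n^s\rfloor)/\log t_n,\qquad Y^n_j(s)=Q_j(\lfloor t_n^s\rfloor)/\log t_n .$$

Apply (3) at the start of an interval and at the last selection of $j$ in it. This gives $X_j^n(s')-X_j^n(s)\le d_j(s'-s)+o(1)$, uniformly in $s\le s'$. The increment of $Y^n_j$ is at least that of $\sum_{i\in J,\,i\to j}X^n_i$. It is at most that of $\sum_{i\in J}X^n_i$, plus $o(1)$.

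Along a subsequence, these functions therefore converge uniformly to Lipschitz functions $X,Y$ with $X(0)=0$. By (3), $Y_j(s)\ge d_js$, and $X_j$ is locally constant where this is strict. Consequently, for almost every $s$, the rates $v=X'(s)$ satisfy

$$v_j>0\ \Rightarrow\ \sum_{i\in J,\,i\to j}v_i\le Y_j'(s)=d_j .$$

The theorem of Motzkin & Straus (1965), applied to the complement graph, states the following. If a graph has independence number at most $\alpha$ and $v\ge0$, then

$$\sum_j v_j^2+2\sum_{\text{edges }ij}v_iv_j\ge\Big(\sum_jv_j\Big)^2\Big/\alpha .$$

Apply it on $J_\theta=\{j\in J:\Delta_j\ge\theta\}$, with $V_\theta=\sum_{j\in J_\theta}v_j$:

$$\frac{V_\theta^2}{2\alpha}\le\sum_{j\in J_\theta}v_j\sum_{i\in J,\,i\to j}v_i\le\frac{5V_\theta}{\max(\theta,\Delta)^2}.$$

Hence $\sum_j\Delta_jv_j=\int_0^\infty V_\theta\,d\theta\le20\alpha/\Delta$. Integrating over $s$ and using (4) gives the upper bound. □

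## B. From AUER-N to networks

*Proof.* [Lemma 1] Put $\beta^{(i)}_{j,g}=x^{(i)}_j+f_{j,g}(x^{(i)})\ge1$, and let $D$ be a common denominator of these numbers. Let the integer $W$ bound all the $D\beta^{(i)}_{j,g}$ and all coefficients of the forms.

**The graph.** There are two *timers*, each consisting of $W$ coins. Each node $j\ne y$ has $W$ *cells*, and each cell contains one coin per form of $j$. Let $K_1$ count these coins, the default and the keys. The output node has $K-K_1$ cells, whose coins are the output coins. Besides self-loops, the edges are as follows.

- Key $i$ observes all coins of timer $i$.
- Coins in the same cell observe each other.
- If $x_l$ has coefficient $w$ in $f_{j,g}$, every coin for $f_{j,g}$ is observed by all coins in the first $w$ cells of $l$.
- Every coin for $f_{j,g}$ is observed by the first $D\beta^{(i)}_{j,g}$ coins of timer $i$, for $i=1,2$.

The non-free experts are exactly the coins in cells, and each has $\Delta_j=1/4$.

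Let $\theta_1=\lambda/D$ and $\theta_2=(1-\lambda)/D$. Let $q_i$ be a power of $1/2$ with $|80\log(1/q_i)-\theta_iN|\le80$. We take $N$ large in terms of $K,\lambda,\eta$; each requirement below is effective. Implied constants depend only on the network and on $x^{(1)},x^{(2)}$. Write $\tau=80\log t$ and $E=\max(N,\tau)^{2/3}$.

**A good event.** Let $U_i(t)$ count the rounds up to $t$ in which key $i$ is awake. We work on the event where the following hold.

- Whenever a coin has count $n\ge\sqrt N$, its estimate is within $n^{-1/3}$ of $1/2$.
- $U_i(t)\le Nq_it$ for all $t$.
- $U_i(t)\ge q_it/4$ for all $t\ge2N/q_i$.

By Hoeffding's inequality, the first fails with probability at most $2K\sum_{n\ge\sqrt N}\exp(-n^{1/3}/2)$. For each key, the second fails with probability at most $1/N$, by the maximal inequality for the reversed martingale $U_i(t)/t$. The third fails with probability at most $8/N$, by Chebyshev's inequality at the times $2^m\lceil N/q_i\rceil$. For large $N$, the total is at most $1/K$.

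**Counts of coins.** We claim that every coin $g$ satisfies, for all $t$,

$$Q_g(t)\ge\tau-O(E),\qquad I_t=g\ \Rightarrow\ Q_g(t)\le\tau+O(E). \tag{5}$$

For $t\ge2$, the keys have negative indices. The index of the default lies in $[1/4-2S,\,1/4]$, where $S$ is its confidence term.

Suppose $g$ is selected with count $n$. If $n<\sqrt N$, the second claim is immediate. Otherwise $\frac12-n^{-1/3}-\frac14\sqrt{\tau/n}\le\frac14$, so $\tau\ge n-8n^{2/3}$, and the second claim follows.

The first claim is trivial when $\tau\le N^{2/3}$. Otherwise, coins account for $O(K\tau)\le t/8$ selections, and keys for at most $N(q_1+q_2)t\le t/8$. The default has therefore been selected at least $3t/4$ times. At its last selection $t'\le t$, its index is at least $1/4-\tau^{-1/3}$, and so is the index of $g$.

Put $n=Q_g(t'-1)$ and $\tau'=80\log t'\ge\tau-24$. Since $\widehat\mu_g\le1$, we first obtain $n\ge\tau'/16\ge\sqrt N$. The good event then gives $\sqrt{\tau'/n}\le1+O(\tau^{-1/3})$. This proves (5).

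**Timers.** Let $g$ belong to timer $i$. For $t<1/(Nq_i)$, key $i$ has not appeared, so (5) gives $T_g(t)=\tau+O(E)$.

After round 1, the default is preferred to an awake key only if its index is negative, which requires a count below $4\tau$. For $t\ge N^2/q_i$, key $i$ has thus been selected at least

$$q_i(t-1)/4-O(K(\tau+N))$$

times before round $t$. Here $q_it\ge N^2$ and $\tau=\theta_iN+80\log(q_it)+O(1)$. For large $N$, this number exceeds the upper bound in (5), so $g$ is not selected at round $t$.

Between these two ranges, $\tau=\theta_iN+O(\log N)$. Therefore, for all $t$,

$$T_g(t)=\min(\tau,\theta_iN)+O(E). \tag{6}$$

**Cells.** The count of a coin in a cell equals one, plus the number of selections in that cell, plus the observations from outside. The last term is the same for corresponding coins in all cells of a node. Apply (5) at the last selection in one cell, both to the selected coin and to its counterpart in another cell. This shows that the selection counts of two cells of a node differ by $O(E)$.

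For $\tau\le N$, (6) shows that the timers give each coin in a cell at least $\min(D\tau,N)-O(E)\ge\tau-O(E)$ observations. By (5), each cell is selected only $O(N^{2/3})$ times in this period.

For $\tau\ge N$, the timers give a coin for $f_{j,g}$ a total of $N(x^0_j+f_{j,g}(x^0))+O(E)$ observations, where $x^0=\lambda x^{(1)}+(1-\lambda)x^{(2)}$.

Choose any one cell of each node $j$, and let $X_j(t)$ count its selections. For $s\ge1$, put

$$t(s)=\lfloor \exp(Ns/80)\rfloor,\qquad x_j(s)=x_j^0+\frac{X_j(t(s))-X_j(t(1))}{N}.$$

At round $t(s)$, the chosen coin for $f_{j,g}$ has count

$$N\big(x_j(s)+f_{j,g}(x(s))\big)+O\big((Ns)^{2/3}\big).$$

Thus (5) gives (1) with tolerance $O(N^{-1/3})s^{2/3}$, which is at most $e(s)$ for large $N$. The output cell was arbitrary, so the lemma follows. □

## C. The clock and the registers

*Proof.* [Lemma 2] We have $z_{o_0}(s_0)=0$. Given $s_n$ with $z_{o_n}(s_n)\le e(s_n)$, define

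$$s_{n+1}=\inf\{s\ge s_n:\ z_{o_{n+1}}(s)\le e(s)\}.$$

By (1), $x_{o_{n+1}}$ does not jump in $(s_n,s_{n+1})$. If $s_{n+1}>s_n$, it does not jump at $s_{n+1}$ either, since the jump would leave $z_{o_{n+1}}>e$. So $f_{o_n}$ is constant during the phase, and $z_{o_n}$ decreases between jumps of $x_{o_n}$. By (1), $|z_{o_n}|\le e$ throughout, and

$$|x_{o_n}(s)-x_{o_n}(s_n)-(s-s_n)|\le2e(s). \tag{7}$$

If $x_{o_{n-1}}$ jumps at a time $s$ in the phase, then $z_{o_{n-1}}(s)-z_{o_{n-1}}(s_n)\le2e(s)$. Together with (7), this gives

$$x_{o_{n-1}}(s)-x_{o_{n-1}}(s_n)\le2e(s)+(s-s_n)-(\Lambda+1)\big(s-s_n-2e(s)\big)_+\le4e(s). \tag{8}$$

The bound $4e(s)$ therefore holds throughout the phase. If the phase were infinite, $z_{o_{n+1}}$ would tend to $-\infty$, contrary to the definition of $s_{n+1}$. So $s_{n+1}$ is finite, and $|z_{o_{n+1}}(s_{n+1})|\le e_n$, where $e_n=e(s_{n+1})$.

By (1), every clock node satisfies $x_{o_k}(s)\le s+e(s)$. Combining this with (8) and $z_{o_{n+1}}(s_{n+1})\ge-e_n$ gives $s_{n+1}\le(\Lambda+2)(s_n+6e_n)$. Since $e_n\le\eta s_{n+1}$, we get $s_{n+1}\le3\Lambda s_n$ for small $\eta$. As $\Lambda\ge3^8$,

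$$e_n\le\eta(3\Lambda)^{2(n+1)/3}\le\eta\Lambda^{3(n+1)/4},\qquad\text{so}\qquad\sum_{i\le n}e_i=O(\varepsilon_n).$$

Sum (7) and (8) over the phases so far. At time $s_{n+1}$,

$$x_{o_n}+x_{o_{n-1}}+x_{o_{n+1}}=s_{n+1}+O(\varepsilon_n). \tag{9}$$

At the same time, $x_{o_{n+1}}+(\Lambda+1)x_{o_{n-1}}=s_{n+1}+O(\varepsilon_n)$. Subtracting and using (8) gives $P_n=\Lambda P_{n-1}+O(\varepsilon_n)$. Dividing by $\Lambda^n$ and summing gives the estimate for $P_n$. The estimate for $s_n$ then follows from (9). □

*Proof.* [Lemma 3] For $j$ in bank $k$, put

$$\zeta_j=z_j-z_{o_k}=x_j+\varphi_j(x)-x_{o_k}.$$

By (1), $\zeta_j\le2e$ at jumps of $x_j$, and $\zeta_j\ge-2e$ at jumps of $x_{o_k}$. The function $\zeta_j$ is initially nonnegative and can decrease only at jumps of $x_{o_k}$. Hence $\zeta_j\ge-2e$ at all times.

It follows that, during phase $n$, the increase of $x_j$ is at most that of $x_{o_k}$ plus $4e_n$. By Lemma 2, this is $O(\varepsilon_n)$ outside bank $n$.

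Now let $j$ be in bank $n$. Its last jump, or the initial condition, gives

$$x_j(s_n)\le x_{o_n}(s_n)+2e_n=P_{n-3}+O(\varepsilon_n)\le2\Lambda^{-3}P_n\le\kappa P_n/4.$$

During phase $n$, $\varphi_j(x)$ changes by $O(\varepsilon_n)$. Use $\zeta_j\ge-2e$ at the end of the phase, and $\zeta_j\le2e$ at the last jump of $x_j$ in it, if there is one. We obtain

$$x_j(s_{n+1})=\max\{x_j(s_n),\ P_n-\varphi_j(x(s_n))\}+O(\varepsilon_n). \tag{10}$$

Each register $i$ read by $j$ satisfies $\Lambda^{d(i)}x_i(s_n)=P_n(\delta+\kappa v_i)+O(\varepsilon_n)$. Also, $\Lambda x_{o_{n-1}}(s_n)=P_n+O(\varepsilon_n)$. If $j$ is a register, substitution in (2) gives

$$P_n-\varphi_j(x(s_n))=P_n(\delta-\kappa\psi_j(v))+O(\varepsilon_n).$$

Since $\delta-\kappa\psi_j(v)\ge\delta/2\ge\kappa$, this term attains the maximum in (10), which proves the first claim. For the output, the term $\delta$ is absent, and (10) is the second claim. □

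## D. Undecidability

*Proof.* [Lemma 4] Write $\omega_m=10^{-3}\lambda^28^{-m}$. Since $|2^mu^m-\lambda|\le\sum_k2^{k+1}\omega_k$, we have $\lambda2^{-m-1}\le u^m\le\lambda2^{-m+1}$.

We show by induction that $b_i^m/u^m$ is within $1/10$ of the indicator of instruction $i$ at step $m$, and that $c_k^m/u^m$ is within $1/10$ of counter $k$. At $m=0$ both are exact.

If these bounds hold at step $m$, the argument of each $\mathrm{clip}_u$ is at least $1.4u$ when its condition is true, and at most $-0.4u$ when it is false. The transition taken by the machine thus has weight exactly $u^m$, and all others have weight zero. So $\Psi$ makes the instruction ratios exact and leaves the errors of the counter ratios unchanged.

After this step, the counters are at most $\nu+m+1$. The perturbation therefore changes any ratio by at most

$$(\nu+m+3)\,\omega_m/u^{m+1}\le4\cdot10^{-3}(m+3)4^{-m}.$$

These terms sum to less than $1/10$, which completes the induction. It also follows that $|c^m_k|\le\lambda2^{1-m}(\nu+m+1)\le2$. The other coordinates are clearly bounded by 2.

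Before the machine halts, $a_*=0$ and, inductively, $|H^m|\le\omega_{m-1}\le u^m/4$, so $\Psi$ resets $H$ to zero. In particular, $H^m<1/2$.

Once it has halted, $H^{m+1}\ge\min(1,2H^m+u^m)-\omega_m$. This makes $H$ positive after one step. From then on, $H^{m+1}\ge\min(1-\omega_m,2H^m)$. Since $H^{m+1}\le1+\omega_m$, we get $H^m\to1$. □

*Proof.* [Theorem 2] We can write $\Psi(\xi)=Mh(\xi)$, where $M$ is a rational matrix and each $h_i=\min(\ell_{i,1},\ell_{i,2})$ is a minimum of rational affine functions. By appending coordinates $h_i\equiv0$, we may assume that $M$ ends with an identity block. Choose an integer $B\ge2$ such that $|h_i(\xi)|\le B-1$ whenever $\|\xi\|_\infty\le2$.

**The network.** Each bank has one register per coordinate of $h$. Denote the vectors of values of the three banks by $v^{(0)},v^{(1)},v^{(2)}$.

- Register $i$ of bank 0 has $\psi=v^{(2)}_i$.
- Register $i$ of bank 1 has $\psi_g=\ell_{i,g}(Mv^{(2)})$, for $g=1,2$.
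- Register $i$ of bank 2 has $\psi=v^{(1)}_i$.
- The output is in bank 1 and has $\psi_y=\frac12-(Mv^{(2)})_H$.

In bank 1, we replace every term $-wv^{(2)}_l$ with $w>0$ by $wv^{(0)}_l$, so that all linear coefficients are nonnegative. Choose $\delta,\kappa,\Lambda$ as in Section 4.3. This network depends on neither $\nu$ nor $K$.

**The initial state.** The clock starts as in Section 4.3, and bank 2 starts with the values $(0,\xi^0)$. Each node of bank $k\in\{0,1\}$ starts at $x_{o_k}$. The initial condition of Lemma 3 is immediate for banks 0 and 1. For bank 2 it follows from $\varphi_j(x)\ge\Lambda P_{-2}=P_{-1}$ and $0<\delta+\kappa v_j\le1$.

This condition also gives $x_j+f_j(x)\ge x_{o_k}+f_{o_k}(x)\ge1$, so the state is admissible. The state is an affine function of $\lambda$, and the same argument applies at $\lambda=0$ and $\lambda=1$. It thus has the form $\lambda x^{(1)}+(1-\lambda)x^{(2)}$ required by Lemma 1, which supplies $K_1$ and $G_K$.

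**The simulation.** Consider any $\eta$-run. Let $\xi^m=Mv^{(2)}$, using the values acquired in phase $3m-1$. For $m=0$ this agrees with Section 4.4.

Apply Lemma 3 in phases $3m$, $3m+1$ and $3m+2$. Up to errors $O(\eta\Lambda^{-3m/4})$, bank 0 acquires $-v^{(2)}$, bank 1 acquires $-h(\xi^m)$, and bank 2 acquires $h(\xi^m)$. Thus

$$\|\xi^{m+1}-\Psi(\xi^m)\|_\infty=O(\eta\Lambda^{-3m/4}).$$

Take $\eta$ to be a sufficiently small constant multiple of $\lambda^2$. Then this error is at most $\omega_m$, and Lemma 4 gives $\|\xi^{m+1}\|_\infty\le2$. The bounds by $B$ required in Lemma 3 therefore persist, and the argument continues for every $m$. Lemma 1 now computes $N,q_1,q_2$ from $\nu$.

In phase $n=3m+1$, Lemma 3 gives

$$x_y(s_{n+1})=\max\{x_y(s_n),\ \kappa P_n(H^m-\tfrac12)\}+O(\varepsilon_n), \tag{11}$$

and in the other phases $x_y$ increases by $O(\varepsilon_n)$.

**The regret.** Put $s=80\log T/N$ and $L=K-K_1$. By (3) and (4), each expert contributes at most $20+o(1)$ to $R_T/\log T$, almost surely. On the event of Lemma 1, each output coin contributes $20x_y(s)/s+o(1)$, for its own run. The other experts and the complementary event together contribute at most $C_0=20K_1+20$ to the limits in expectation.

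If $\nu\notin\mathcal H$, the second term in the maximum in (11) is negative. Then $x_y(s_{n+1})\le1+O(\varepsilon_n)$, so $x_y(s)=o(s)$ and $\overline\rho\le C_0$.

If $\nu\in\mathcal H$, then (11), Lemma 4 and $x_y(s_n)\le\kappa P_n/4$ give

$$x_y(s)=(\kappa/2+o(1))P_{3m+1}\qquad\text{on }[s_{3m+2},s_{3m+4}].$$

By Lemma 2, both $s_n/\Lambda^n$ and $P_n/\Lambda^{n+1}$ lie in $[1/2,2]$. For all large $s$ and $m$, we obtain:

- $x_y(s)/s\ge\kappa/(10\Lambda^3)$;
- $x_y(s)/s\ge\kappa/10$ at $s=2\Lambda^{3m+2}$;
- $x_y(s)/s\le4\kappa/\Lambda^2$ at $s=\Lambda^{3m+4}/2$.

The last two sequences of times are deterministic. Fatou's lemma, as in Appendix A, gives

$$\frac{\kappa L}{\Lambda^3}\le\underline\rho\le C_0+\frac{80\kappa L}{\Lambda^2},\qquad\overline\rho\ge\kappa L .$$

The theorem follows with $c_0=\kappa/(2\Lambda^3)$ and $K_0$ sufficiently large. □
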